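# ReAnneal-CU: The Cost of Certified Unlearning without Smoothness or Gradient Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning methods that release accurate models rely on bounds on the influence of each record. We study the cost of unlearning when the losses are nonnegative but satisfy no smoothness, Lipschitz, or gradient-moment condition. Our method, ReAnneal-CU, trains by simulated annealing with a stored seed and retrains only when a deletion changes a stored comparison. It adds no release noise, and its state always equals that of retraining. For convex objectives with optimal loss at most $\Delta$, any fixed sequence of $m$ deletions from $n$ records is served at excess risk $\alpha$ with $n\min\{m+1,1+\Delta/\alpha\}$ expected loss evaluations in total, up to factors polynomial in the dimension and in logarithms. This is optimal up to those factors. For $\rho$-weakly convex objectives with initial loss at most $\Delta$ and Moreau stationarity $\alpha$, the optimal cost is $n\min\{m+1,\exp(\widetilde\Theta(\rho\Delta/\alpha^2))\}$ in the same sense. The exponential lower bound holds for every $(\varepsilon,\delta)$-certified oracle algorithm with $\delta\le1/2$. Certification itself causes this growth: in dimension $O(\log^2n)$, maintaining a stationary model can cost $n\operatorname{polylog}n$ without a certificate and $\Omega(n^2)$ with one.

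## 1 Introduction

A certified unlearning algorithm answers a deletion request with a model distributed almost like one trained without the deleted record (Ginart et al., 2019; Guo et al., 2020). To be useful, it must also release an accurate model and cost less than retraining.

Known ways to meet all three requirements limit how much one record matters. Descent-to-Delete (Neel et al., 2021) and Newton corrections (Sekhari et al., 2021) use Lipschitz, smooth, convex losses. R2D (Mu & Klabjan, 2025) drops convexity but keeps smoothness and bounded gradients. RePASTA-CU (Anonymous, 2026) asks whether this regularity can be removed, and gives a certificate that needs none of it. However, its noise is proportional to the whole distance the iterates can travel, so its bound for the released model does not tend to zero. Its utility analysis also bounds the second moment of the subgradients.

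**Open gap.** *With no smoothness and no gradient bound, can certified unlearning release accurate models for less than the cost of retraining?*

In this setting one record can determine the solution. Sensitivity bounds, clipping, and subsampling then give no accuracy guarantee, and even one training run needs $\Omega(n)$ evaluations.

We use monotonicity instead. Deleting a nonnegative loss lowers the total loss everywhere, so its epigraph grows. A suitable random walk in the epigraph notices a deletion with probability controlled by the increase in the logarithm of a weighted volume. These increases telescope over the deletion sequence. We call the resulting method **Re**play with **Anneal**ing for **C**ertified **U**nlearning (ReAnneal-CU).

Our contributions are as follows. The table gives total cost, including training, with $\kappa=\rho\Delta/\alpha^2$ and $T$ polynomial in the dimension and in logarithms of the other parameters.

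| Objective | Upper bound | Lower bound |
|---|---|---|
| Convex, certified | $nT^2\min\{m+1,\,1+\Delta/\alpha\}$ | $n\min\{m+1,\,\Delta/\alpha\}$ |
| Weakly convex, certified | $n\kappa T\min\{m+1,\,(\kappa T)^{O(\kappa)}\}$ | $n\min\{m+1,\,2^{\Omega(\kappa)}\}$ |
| Weakly convex, uncertified | $n\kappa^2T^2$ | |

- For convex objectives, both forms of regularity can be removed. Deleting half the data in any fixed order has amortized cost polylogarithmic in $n$, with exact certification.
- For weakly convex objectives, we prove a stationarity guarantee for the released model. The number of retrainings is exponential in $\kappa$.
- We show that every certified method incurs this exponential cost, while an uncertified method avoids it.

## 2 Preliminaries

### 2.1 Notation and Certified Unlearning

The domain is a public convex body $\Theta\subset\mathbb R^d$ with a public initial point $\theta_0$. Each record $z$ has a continuous loss $f_z:\Theta\to[0,\infty)$, and $f_E=|E|^{-1}\sum_{z\in E}f_z$.

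A *deletion sequence* $\mathcal D_0\supset\dots\supset\mathcal D_m$ starts with $n>m$ records and removes one per request. It is arbitrary, but fixed independently of the algorithm's randomness. The learning algorithm $A$ processes $\mathcal D_0$, and the unlearning algorithm $U$ processes each request from the stored state. Let $\widehat\theta_t$ be the model released for $\mathcal D_t$.

**Definition 1 (Certified unlearning).** The pair $(A,U)$ is $(\varepsilon,\delta)$-certified if, for every deletion sequence, every $t$, and every measurable $\mathcal B$,
$$\Pr[\widehat\theta_t\in\mathcal B]\le e^\varepsilon\Pr[A(\mathcal D_t)\in\mathcal B]+\delta,$$
and the same holds with the two models exchanged.

This applies the definition used by RePASTA-CU to each release.

The *cost* is the expected number of single-record oracle calls made during training and all requests. Our algorithms use only values $f_z(x)$. Our lower bounds allow any *local* oracle, whose answer is determined by $f_z$ on an arbitrarily small neighborhood of $x\in\Theta$. This includes subgradients and higher derivatives.

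A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. For such an $f_E$, the constrained Moreau envelope is
$$M_E(x)=\min_{p\in\Theta}\{f_E(p)+\rho\|p-x\|^2\}.$$
The minimizer $p$ is unique, and $\nabla M_E(x)=2\rho(x-p)$ (Davis & Drusvyatskiy, 2019).

**Definition 2 (Admissibility and accuracy).** Fix $\Delta\le B$.

- In the *convex setting*, $\alpha\le B$. A sequence is admissible if every $f_{\mathcal D_t}$ is convex, is at most $B$, and has minimum at most $\Delta$. Releases are $\alpha$-accurate if $\mathbb E f_{\mathcal D_t}(\widehat\theta_t)-\min f_{\mathcal D_t}\le\alpha$ for all $t$.
- In the *weakly convex setting*, $\kappa:=\rho\Delta/\alpha^2\ge1$. A sequence is admissible if every $f_{\mathcal D_t}$ is $\rho$-weakly convex, $f_{\mathcal D_t}(\theta_0)\le\Delta$, and $f_{\mathcal D_t}+\rho\operatorname{diam}(\Theta)^2\le B$. Releases are $\alpha$-accurate if $\mathbb E\|\nabla M_{\mathcal D_t}(\widehat\theta_t)\|^2\le\alpha^2$ for all $t$.

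The range bound $B$ enters our costs only through its logarithm. Subgradients need not be bounded.

### 2.2 Related Work

Ginart et al. (2019) study amortized deletion cost. Their quantized $k$-means checks a stored trajectory and retrains if it changes, and we use the same pattern. Ullah et al. (2021) obtain exact unlearning from total-variation stability. Their exactness needs no regularity, but their running time does: they note that without Lipschitz continuity their method may recompute on every request. Koloskova et al. (2025) obtain assumption-free certificates by noisy fine-tuning, with a different comparison target. Van Waerebeke et al. (2025) prove time lower bounds for strongly convex Lipschitz losses when unlearning starts from the full-data optimum. Our lower bounds allow arbitrary training and stored state.

Bermudez et al. (2026) show how to transform a Gibbs measure into its retained-data counterpart. Our concern is the oracle cost of maintaining a sample. The sampler is a variant of the annealing method of Kalai & Vempala (2006), using the mixing theorem of Lovász & Vempala (2006) and the shrinkage procedure of Neal (2003). Charging changes of a random decision to a monotone partition function goes back at least to the shrinking dartboard algorithm (Geulen et al., 2010). We apply this charge to every query of the sampler, including rejected proposals. This lets a deletion be checked without reading the retained data.

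The outer loop is an inexact proximal-point method, as in Davis & Grimmer (2019) and PASTA (Fazla et al., 2026). The lower bounds use chains of hidden random directions, following Woodworth & Srebro (2016) and Carmon et al. (2020). We arrange these chains in a tree that the deletions traverse like a binary counter.

## 3 ReAnneal-CU Algorithm

**Algorithm overview.** Training accesses the data only by asking whether the total loss at a point is below a threshold. It stores each point, total, threshold, and answer. Unlearning subtracts the deleted loss from the totals. If all answers stay the same, retraining with the same seed would repeat the stored run.

**Procedure.** The inner routine minimizes a convex $V:\Theta\to[0,H]$ to accuracy $\xi\le H$, with failure probability $\eta\le1/2$. Write points as $w=(x,h)$, and set
$$\mathcal C=\Theta\times[0,2H],\qquad K_V=\{(x,h)\in\mathcal C:V(x)\le h\}.$$
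Let $\bar d=d+1$ and
$$g=2(\bar d+\ln(1/\gamma)),\qquad \beta_j=\frac{(1+1/g)^{j-1}}{2H}.$$
Let $J$ be the first index with $\beta_J\ge g/\xi$. Appendix A.1 fixes $\gamma,R,\ell,q$ in terms of $d,H/\xi,\eta$ alone.

**Algorithm 1: Anneal$(V)$**

1. Draw $P=2RJ+1$ independent particles uniformly from $\Theta\times[H,2H]$.
2. For $j=1,\dots,J$:
   - Retire the next $2R$ particles $X_1,\dots,X_{2R}$. Set $\Sigma_j=\frac1{2R}\sum_{i=1}^R(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})^\top$, or the identity if this matrix is singular.
   - Move each remaining particle $\ell$ times by the step below.
3. Return the $x$-coordinate of the last particle.

*Step from $w=(x,h)$.* Draw a line $\mathcal L$ through $w$ with direction $\mathcal N(0,\Sigma_j)$. Let $I$ be the part of $\mathcal L\cap\mathcal C$ at height at least $h-g/\beta_j$. Repeat at most $q$ times:

- Draw $w'=(x',h')\in I$ with density proportional to $e^{-\beta_jh'}$, and **query** whether $V(x')\le h'$.
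- If so, move to $w'$ and end the step. Otherwise cut $I$ at $w'$ and keep the part containing $w$.

If no proposal is accepted, stay at $w$.

The *transcript* is the list of queries and answers. Each query is determined by the seed and the earlier answers, and so is the output.

**Learning algorithm.** Let $N=N(E)$ be the largest power of two not exceeding $|E|$, and put
$$F_E=N^{-1}\sum_{z\in E}f_z=c_Ef_E,\qquad 1\le c_E<2.$$
A *period* is a maximal interval of times with the same $N$. Within a period, $F_{\mathcal D_t}$ is pointwise nonincreasing in $t$.

**Algorithm 2: Learning algorithm $A(E;\omega)$**

1. Set $H=2B$ and take all randomness from the seed $\omega$.
2. *Convex setting.* Set $\xi=\alpha/2$ and $\eta=\alpha/(2BN)$. Release Anneal$(F_E)$.
3. *Weakly convex setting.* Set
$$S=\lceil64\kappa\rceil,\qquad \xi=\frac{\alpha^2}{32\rho},\qquad \eta=\frac{\alpha^2}{8\rho B(S+1)N},\qquad a_0=\theta_0.$$
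For epochs $s=0,\dots,S-1$, with independent parts of the seed, set $a_{s+1}=\text{Anneal}(F_E+\rho\|\cdot-a_s\|^2)$. Release a uniformly chosen element of $a_0,\dots,a_{S-1}$.
4. Every query has the form $\sum_{z\in E}f_z(x_i)\le r_i$. Store $\omega$, the release, and each $x_i$, sum, threshold $r_i$, and answer.

**Unlearning algorithm.** Only the deleted record is evaluated unless an answer or $N$ changes.

**Algorithm 3: Unlearning algorithm $U$, deleting $z$ from $E$**

1. Subtract $f_z(x_i)$ from every stored sum.
2. If $N$ or any answer changes, replace the state by $A(E\setminus\{z\};\omega)$.
3. Release the stored model.

**Implementation details.** We assume exact arithmetic. The stored table has size polylogarithmic in $n$. For a ball, box, or product of balls, each query takes polynomial additional arithmetic. If deleted records cannot be evaluated, their values at the stored points can be cached during training.

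## 4 Analyses

### 4.1 Certified Unlearning Guarantee

**Theorem 1 (Exact unlearning).** For arbitrary real-valued losses, every deletion sequence, and every seed $\omega$, the state after request $t$ equals the state of $A(\mathcal D_t;\omega)$. In particular, ReAnneal-CU is $(0,0)$-certified.

Complete proofs of all results are in Appendix A.

### 4.2 Utility and Cost Guarantees

The following property of the inner routine takes the place of a sensitivity bound.

**Proposition 1 (Few changes under monotone updates).** There is a number $2\le T\le\operatorname{poly}(d,\log(2H/\xi),\log(1/\eta))$ such that the following hold for continuous convex functions $\Theta\to[0,H]$.

1. Anneal$(V)$ makes at most $T$ queries.
2. With probability at least $1-\eta$, its output $x$ satisfies $V(x)\le\min V+\xi$.
3. If it is run with one common seed on a fixed sequence $V_0\ge V_1\ge\dots\ge V_m$, the expected number of transcript changes is at most
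$$m\eta+T\left(1+\frac{\min V_0}{\xi}\right).$$

From now on, $T=\operatorname{poly}(d,\log(nB/\xi))$ is the largest such bound over the parameters used by Algorithm 2.

**Theorem 2 (Convex objectives).** On every admissible convex sequence, ReAnneal-CU is $\alpha$-accurate and has cost
$$O\big(nT^2\min\{m+1,\ 1+\Delta/\alpha\}\big).$$

Here $\Delta$ bounds the optimal loss and need not be known. If some model has zero loss, the cost is polylogarithmic in $1/\alpha$.

**Theorem 3 (Weakly convex objectives).** On every admissible weakly convex sequence, ReAnneal-CU is $\alpha$-accurate and has cost
$$O\big(n\kappa T\min\{m+1,\ (\kappa T)^{O(\kappa)}\}\big).$$

The exponential arises because changing one anchor restarts the telescoping argument in every later epoch.

### 4.3 Lower Bounds and the Price of Certification

Below, $c,C>0$ are absolute constants and $n\ge2$. Worst-case cost is taken over admissible sequences with at most $n$ records and at most $m$ deletions. The algorithm may use unlimited memory and computation, know the deletion order, and keep querying deleted records.

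**Theorem 4 (Convex lower bound).** Let $0\le m\le n/2$, $B=\Delta$, and $\Delta/\alpha\ge C$. There is a domain of dimension $O(\log n)$ on which every $\alpha$-accurate pair, certified or not, has worst-case cost at least
$$c\,n\min\{m+1,\ \Delta/\alpha\}.$$

**Theorem 5 (Weakly convex lower bound).** Let $1\le m\le n/2$, $B=\Delta$, $\kappa\ge C$, $\varepsilon\ge0$, and $\delta\le1/2$. There is a domain of dimension $O((\log n+\varepsilon)\log n)$ on which every $\alpha$-accurate, $(\varepsilon,\delta)$-certified pair has worst-case cost at least
$$c\,n\min\{m+1,\ 2^{c\kappa}\}.$$
This holds even if each individual loss is $\rho$-weakly convex.

The hard objective encodes a binary tree of depth $O(\kappa)$. At time $t$, descent from the origin leads to leaf $t$, and retained records block the later leaves. Retraining cannot find the earlier leaves, so a certified algorithm must leave them. Reaching stationarity at each new leaf requires finding one hidden record among at least $n/2$.

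**Theorem 6 (Cost without certification).** In the weakly convex setting, there is an uncertified $\alpha$-accurate pair with cost $O(n\kappa^2T^2)$.

For example, take $\rho=\Delta=B=\varepsilon=1$, $m=\lfloor n/2\rfloor$, and $d=O(\log^2n)$. When $\alpha$ is a small constant times $1/\sqrt{\log n}$, Theorem 6 gives cost $n\operatorname{polylog}n$. Theorem 5 forces certified cost $\Omega(n^2)$, which is within polylogarithmic factors of retraining after every request. Theorem 3 achieves cost $n^{3/2}\operatorname{polylog}n$ at some $\alpha=O(\sqrt{\log\log n/\log n})$. The accuracy at which polynomial savings end is therefore determined up to a factor $O(\sqrt{\log\log n})$.

## 5 Conclusion

For convex objectives, nonnegativity replaces both smoothness and gradient bounds in certified unlearning. For weakly convex objectives, removing these assumptions has an unavoidable cost exponential in $\rho\Delta/\alpha^2$, until the cost of repeated retraining is reached.

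These are complexity results: $T$ has high degree, and we report no experiments. The costs are amortized, and the accuracy and cost guarantees assume that requests do not depend on earlier releases. Adaptive requests and the factor $\log(\kappa T)$ between the exponents in Theorems 3 and 5 remain open.

## A Complete Proofs

### A.1 The annealing routine

We use three published facts. In the first two, $\pi$ is a full-dimensional log-concave law on $\mathbb R^{\bar d}$ and $0<\gamma<1/4$.

**Fact 1** (Lovász & Vempala, 2006, Theorem 1.1, with Kalai & Vempala, 2006, Lemma 4.2). Hit-and-run draws a line through the current point with direction $\mathcal N(0,\Sigma)$ and resamples from $\pi$ restricted to that line. It preserves $\pi$. Suppose $\Sigma/864\preceq\operatorname{Cov}\pi\preceq864\Sigma$ and the initial law is at most $8\pi$. After $\ell=\operatorname{poly}(\bar d,\log(1/\gamma))$ steps, its law is within total variation $\gamma$ of $\pi$.

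**Fact 2** (Rudelson, 1999; Kalai & Vempala, 2006, Theorem A.1). For some $R=\operatorname{poly}(\bar d,\log(1/\gamma))$, the estimator in Algorithm 1, applied to $2R$ independent samples from $\pi$, lies between $\frac12\operatorname{Cov}\pi$ and $2\operatorname{Cov}\pi$ with probability at least $1-\gamma$. The cited result applies because $(X-X')/\sqrt2$ is centered and log-concave with covariance $\operatorname{Cov}\pi$.

**Fact 3** (Lovász & Vempala, 2007, Lemma 5.5). A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$.

Facts 1 and 2 fix $\ell$ and $R$. Let $q$ be the least integer with
$$(3/4)^q\cdot2e^{g+1}(\beta_J/\beta_1)^{\bar d}\le\gamma.\tag{A.1}$$
Since $\beta_J\le2g/\xi$, the numbers $J,P,\ell,q$ are polynomial in $d$, $\log(2H/\xi)$, and $\log(1/\gamma)$. We can therefore choose $\gamma$ so that
$$17J^2P\ell\gamma\le\eta,\qquad \log(1/\gamma)=O\big(\log(d\log(4H/\xi)/\eta)\big).\tag{A.2}$$

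Fix a continuous convex $V:\Theta\to[0,H]$, and write $K=K_V$ and $V^*=\min V$. Define
$$\nu_j(dx\,dh)=e^{-\beta_jh}\,dx\,dh\ \text{ on }\mathcal C,\qquad Z_j=\nu_j(K),\qquad \pi_j=\nu_j|_K/Z_j.$$
Let $G_j=\{(x,h):\beta_j(h-V^*)\le g\}$. Let $\pi_0$ be uniform on $\Theta\times[H,2H]\subseteq K$, and let $G_0=\mathcal C$. All the laws $\pi_j$ are log-concave.

**Lemma 1 (Successive temperatures).** For $1\le j\le J$:

- (a) $\pi_j(G_j)\ge1-\gamma$.
- (b) $\pi_{j-1}|_{G_{j-1}}\le6\pi_j$.
- (c) The covariances of $\pi_{j-1}$ and $\pi_j$ are within a factor $432$ of each other.
- (d) $Z_j\ge e^{-1-\beta_jV^*}(\beta_1/\beta_j)^{\bar d}H\operatorname{vol}\Theta$.

*Proof.* Let $Y(\beta)=\int_Ke^{-\beta(h-V^*)}$. For $0<\beta'\le\beta$, contract $K$ by the factor $\beta'/\beta$ toward a point of height $V^*$. The image lies in $K$, so
$$(\beta'/\beta)^{\bar d}\,Y(\beta')\le Y(\beta)\le Y(\beta').\tag{A.3}$$
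Thus $\mathbb E_{\pi_j}e^{\beta_j(h-V^*)/2}\le2^{\bar d}$, and Markov's inequality gives (a). Combining (A.3) with $Y(\beta_1)\ge e^{-1}H\operatorname{vol}\Theta$ gives (d).

The density of $\pi_1$ on $K$ is at least $1/(2eH\operatorname{vol}\Theta)$, so $\pi_0\le2e\pi_1$. For $j\ge2$,
$$\frac{d\pi_{j-1}}{d\pi_j}=e^{\beta_{j-1}(h-V^*)/g}\,\frac{Y(\beta_j)}{Y(\beta_{j-1})}.$$
This is at most $e$ on $G_{j-1}$, which proves (b). By (A.3), it is at least $(1+1/g)^{-\bar d}\ge e^{-1/2}$ everywhere on $K$.

Hence, for every $j$, the two laws can be named $\pi,\pi'$ so that $\pi\le6\pi'$. Let $\sigma^2,\sigma'^2$ be their variances in a fixed direction. Domination gives $\sigma^2\le6\sigma'^2$. By Fact 3, the marginal density of $\pi$ is at most $6/\sigma'$. A density bounded by $b$ has variance at least $1/(12b^2)$, so $\sigma^2\ge\sigma'^2/432$. This proves (c). ∎

On a line $\mathcal L$, let $\nu_{\mathcal L}$ be length measure on $\mathcal L\cap\mathcal C$, weighted by $e^{-\beta_jh}$. An *ideal step* draws independent proposals from normalized $\nu_{\mathcal L}$ until one lies in $K$, and moves there. This is exactly a hit-and-run step for $\pi_j$.

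**Lemma 2 (One step).** Fix a direction and let $w\sim\pi_j$.

- (a) For measurable $\mathcal A\subseteq\mathcal C$, the expected number of ideal proposals in $\mathcal A$ is at most $\nu_j(\mathcal A)/Z_j$.
- (b) The implemented and ideal steps can be coupled so that, except with probability $2\gamma$, they end at the same point and every implemented query is an ideal proposal.

*Proof.* On a given line, summing a geometric series shows that the expected count in (a) is $\nu_{\mathcal L}(\mathcal A)/\nu_{\mathcal L}(K)$. Among lines with the fixed direction, the line through $w$ has density $\nu_{\mathcal L}(K)/Z_j$. By Fubini's theorem,
$$\mathbb E\frac{\nu_{\mathcal L}(\mathcal A)}{\nu_{\mathcal L}(K)}\le\frac{\nu_j(\mathcal A)}{Z_j}.\tag{A.4}$$

For (b), suppose $w\in G_j$. The initial interval $I$ then contains $K\cap\mathcal L$, and convexity keeps this true after every cut. Generate the implemented proposals by scanning the ideal ones and skipping those outside the current interval. This gives the correct law. Both steps accept the same point unless the limit $q$ is reached.

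Parametrize the current interval by normalized $\nu_{\mathcal L}$-mass, with $w$ at position $s\in[0,1]$. A cut at a uniform point keeps an expected fraction $\frac12+s(1-s)\le\frac34$ of the mass. The remaining mass is always at least $\nu_{\mathcal L}(K)$. The probability of $q$ rejections is therefore at most $(3/4)^q\nu_{\mathcal L}(I)/\nu_{\mathcal L}(K)$, where $I$ is the initial interval.

This interval lies in $\mathcal A^*=\mathcal C\cap\{h\ge V^*-g/\beta_j\}$, and
$$\nu_j(\mathcal A^*)\le2H\operatorname{vol}(\Theta)\,e^{g-\beta_jV^*}.$$
By (A.4), Lemma 1(d), and (A.1), the probability that $w\in G_j$ and all $q$ proposals are rejected is at most $\gamma$. Lemma 1(a) adds $\gamma$ for $w\notin G_j$. ∎

**Lemma 3 (Distribution of the queries).** The output of Anneal$(V)$ is $\xi$-optimal with probability at least $1-\eta$. For every fixed measurable $\mathcal A\subseteq\mathcal C$,
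$$\Pr[\text{some query lies in }\mathcal A]\le\eta+6P\ell\sum_{j=1}^J\frac{\nu_j(\mathcal A)}{Z_j}.$$

*Proof.* First suppose that the live particles at the start of temperature $j$ are independent with law $\pi_{j-1}$. Then $\Sigma_j$ is independent of the particles that are not retired. Condition on $\Sigma_j$ and couple each such particle to an ideal walk.

Restrict to the event that a given particle starts in $G_{j-1}$. By Lemma 1(b) and stationarity, the unnormalized law of its ideal walk is at most $6\pi_j$ at every step. By Lemma 2(b), the particle starts outside $G_{j-1}$ or its coupling fails with probability at most $\gamma+12\ell\gamma\le13\ell\gamma$. Lemma 2(a) then bounds the probability of a query in $\mathcal A$ at this temperature by
$$13P\ell\gamma+6P\ell\,\nu_j(\mathcal A)/Z_j.\tag{A.5}$$

By Fact 2 and Lemma 1(c), $\Sigma_j$ satisfies the hypothesis of Fact 1 except with probability $\gamma$. The law $\pi_{j-1}$ conditioned on $G_{j-1}$ is at most $8\pi_j$ and is within $\gamma$ of $\pi_{j-1}$. For such a $\Sigma_j$, each ideal walk therefore ends within $2\gamma$ of $\pi_j$. These walks are conditionally independent. The joint law of the implemented endpoints is thus within
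$$\gamma+2P\gamma+13P\ell\gamma\le16P\ell\gamma$$
of a product of copies of $\pi_j$.

The actual run starts with independent samples from $\pi_0$. Total variation does not increase under a Markov kernel, so its error after temperature $j$ is at most $16jP\ell\gamma$. Add the error at the start of each temperature to (A.5) and sum over $j$. The additive terms total at most $16J^2P\ell\gamma\le\eta$, by (A.2).

Finally, the last particle lies in $K\cap G_J$ except with probability $16JP\ell\gamma+\gamma\le\eta$. There, $V(x)\le h\le V^*+g/\beta_J\le V^*+\xi$. ∎

**Proof of Proposition 1.** There are at most $JP\ell q$ queries, and Lemma 3 gives the accuracy.

For the third claim, the bodies $K_t=K_{V_t}$ increase with $t$. The transcript changes at time $t$ only if the run on $V_{t-1}$ queries a point of $K_t\setminus K_{t-1}$. Put
$$\lambda_{j,t}=\ln\frac{\nu_j(K_t)}{\nu_j(K_{t-1})}\ge0.$$
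By Lemma 3, a change has probability at most
$$\eta+\min\Big\{1,\ 6P\ell\sum_j(e^{\lambda_{j,t}}-1)\Big\}\le\eta+12P\ell\sum_j\lambda_{j,t}.$$
The inequality is immediate if some $\lambda_{j,t}>1$. Otherwise it follows from $e^\lambda-1\le2\lambda$.

The logarithms telescope in $t$. Since $\nu_j(K_m)\le2H\operatorname{vol}\Theta$, Lemma 1(d) gives
$$\sum_t\lambda_{j,t}\le\beta_j\min V_0+\bar d\ln\frac{\beta_j}{\beta_1}+2\le\frac{2g\min V_0}{\xi}+\bar d\ln\frac{4gH}{\xi}+2.$$
It suffices to take $T=JP\ell\max\{q,\ 12(2g+\bar d\ln(4gH/\xi)+2)\}$. ∎

### A.2 Certification, utility, and cost

**Proof of Theorem 1.** We use induction on the requests. There is nothing to prove if $U$ retrains. Otherwise $N$, and hence every parameter, is unchanged. Run $A$ on the retained data with the same seed. Its first query is the stored first query. Whenever it makes a stored query, it gets the stored answer, because $U$ checked that answer against the correct retained sum. Its next query is then also the stored one. The transcripts and outputs agree, and the subtraction makes the sums agree. ∎

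The periods have distinct values of $N$, all powers of two at most $n$. Each period contains at most $N$ datasets, each of size below $2N$. Suppose one training run makes at most $Q$ queries, and each period has at most $r$ training runs in expectation. Since $\sum2N\le4n$, the cost is at most
$$mQ+nQ\min\{m+1,\ 4r\}.\tag{A.6}$$

**Proof of Theorem 2.** The excess of $f_E$ is at most that of $F_E$ and at most $B$. By Theorem 1 and Proposition 1, its expectation is at most $\xi+\eta B\le\alpha$.

Within a period, the functions $F_{\mathcal D_t}$ are convex and nonincreasing, with minima at most $2\Delta$. Counting the first run of the period, Proposition 1 gives $r\le2+T(1+4\Delta/\alpha)$. Apply (A.6) with $Q=T$. ∎

**Lemma 4 (Proximal descent).** In the weakly convex setting, for admissible $E$ and $a\in\Theta$,
$$\min_x\{F_E(x)+\rho\|x-a\|^2\}\le F_E(a)-\frac{\|\nabla M_E(a)\|^2}{8\rho},\qquad\|\nabla M_E(a)\|^2\le4\rho B.$$
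The function being minimized is convex and takes values in $[0,2B]$.

*Proof.* The last statement follows from $c_E<2$. Let $p$ attain $M_E(a)$. The objective defining $M_E(a)$ is $\rho$-strongly convex, so
$$f_E(a)-M_E(a)\ge\tfrac\rho2\|a-p\|^2=\|\nabla M_E(a)\|^2/(8\rho).$$
Since $c_E\ge1$, we have $F_E(p)+\rho\|p-a\|^2\le c_EM_E(a)$. These two bounds give the first inequality. The second follows from $\rho\|a-p\|^2\le M_E(a)\le f_E(a)\le B$. ∎

**Proof of Theorem 3.** Fix $t$ and let $E=\mathcal D_t$. With probability at least $1-S\eta$, all epochs are $\xi$-optimal. On this event, Lemma 4 gives
$$F_E(a_{s+1})\le F_E(a_s)-\|\nabla M_E(a_s)\|^2/(8\rho)+\xi.$$
Since $F_E(a_0)\le2\Delta$ and $F_E\ge0$,
$$\frac1S\sum_{s<S}\|\nabla M_E(a_s)\|^2\le8\rho\Big(\frac{2\Delta}S+\xi\Big)\le\frac{\alpha^2}2,\qquad F_E(a_s)\le2\Delta+S\xi\le5\Delta.\tag{A.7}$$
The failure event contributes at most $4\rho BS\eta\le\alpha^2/2$. Together with Theorem 1, this proves accuracy.

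For the cost, fix a period. Let $R_s$ count the requests inside it that change the combined transcript of the first $s$ epochs, so $R_0=0$. Condition on the seeds of those epochs. The period splits into $R_s+1$ fixed intervals, and $a_s$ is constant on each.

Call a time *good* if $F_{\mathcal D_t}(a_s)\le5\Delta$. By monotonicity, the good times form a final segment of each interval. On that segment, the objectives of the next epoch are fixed, convex, and nonincreasing, with minima at most $5\Delta$. That epoch has an independent seed, so Proposition 1 applies with $5\Delta/\xi=160\kappa$.

Every other change occurs at an interval boundary or just after a time that is not good. By (A.7), the unconditional expected number of times that are not good is at most $NS\eta$. Hence
$$\mathbb ER_{s+1}\le\mathbb ER_s+NS\eta+N\eta+T(1+160\kappa)(1+\mathbb ER_s).$$
Since $N(S+1)\eta\le1$, it follows that
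$$1+\mathbb ER_S\le(2+161\kappa T)^S.$$
Apply (A.6) with $Q=ST$. ∎

**Proof of Theorem 6.** Use the weakly convex parameters of Algorithm 2, and set $a=\theta_0$ at the start of each period. A *trial* draws a fresh seed and maintains, by the replay rule, the output $x$ of Anneal on
$$V=F_E+\rho\|\cdot-a\|^2.$$
It also maintains the loss sums at $a$ and $x$. Whenever $V(x)\le F_E(a)-\xi$, set $a\leftarrow x$ and start a new trial. Otherwise release $a$.

Each move lowers $F_E(a)$ by at least $\xi$, and deletions within a period never raise it. A period therefore has at most $1+2\Delta/\xi\le S+1$ trials, and $\min V\le2\Delta$ throughout.

Condition on the history at the start of a trial, and imagine continuing that trial to the end of the period. Proposition 1 bounds its expected number of runs by $2+T(1+64\kappa)$. Stopping earlier can only reduce this number. Each run costs at most $2N(T+2)$, so the total cost is $O(n\kappa^2T^2)$.

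At a fixed time, all the continued trials started so far in the period are $\xi$-optimal, except with probability $(S+1)\eta$. The released anchor then satisfies $F_E(a)-\min V\le2\xi$. Lemma 4 gives $\|\nabla M_E(a)\|^2\le16\rho\xi=\alpha^2/2$. Failure contributes at most $4\rho B(S+1)\eta\le\alpha^2/2$. ∎

### A.3 Lower bounds

**Common construction.** The domain is a product of unit balls in $\mathbb R^k$, and $\theta_0=0$. Each *node* $v$ has an independent uniform unit vector $u_v$ in one of these blocks. Let $y_v(x)\in[-1,1]$ be the inner product of $u_v$ with that block of $x$. There are at most $3n$ nodes.

For a uniform unit vector $u$ and an independent $x$ with $\|x\|\le1$, we have $\Pr[\langle u,x\rangle>\tau]\le e^{-k\tau^2/2}$ (Ball, 1997, Lemma 2.2). Let $\mathcal O$ be the event that distinct vectors in each block satisfy $|\langle u_v,u_{v'}\rangle|\le0.01$. Take $k=\lceil C(\log n+\varepsilon)\rceil$, with $\varepsilon=0$ for Theorem 4. For large $C$,
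$$\Pr[\mathcal O]\ge15/16,\qquad \zeta:=e^{-k/5}\le10^{-4}e^{-2\varepsilon}n^{-3}.\tag{A.8}$$
The number $\zeta$ bounds the probability above at $\tau=0.7$.

On $\mathcal O$, **at most one node per block has $y_v(x)\ge0.72$**, because $\|u_v+u_{v'}\|\le\sqrt{2.02}<1.44$. Our instances are admissible on $\mathcal O$. We define the algorithms arbitrarily on other inputs and use no guarantee there.

Define the nonnegative convex function
$$\operatorname{link}(v,v')=\big(60(y_v-0.9)+2-y_{v'}\big)_+.$$
It is at most $9$. It vanishes when $y_v\le0.85$, and it is locally affine when $y_v\ge0.9$.

Both constructions use $\mu\le m$ deletions, with record $z_t$ deleted at request $t$. The other $n-\mu\ge n/2$ records are *permanent*. There are *leaf* nodes $t=0,\dots,\mu$ in one block, and each has a partner $t^*$ in the last block. Every loss has the form
$$f_z=\varphi+n\psi_z,\qquad\text{so}\qquad f_{\mathcal D_t}=\varphi+c_t\sum_{z\in\mathcal D_t}\psi_z,\quad c_t=\frac n{n-t}\in[1,2].$$
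For each leaf $t$, choose a permanent record $i_t$ independently and uniformly, and add $\operatorname{link}(t,t^*)$ to $\psi_{i_t}$. Neither $i_t$ nor $u_{t^*}$ appears elsewhere.

**Lemma 5 (Each leaf requires a search).** Suppose $\Pr[\mathcal O,\ y_{t^*}(\widehat\theta_t)>0.7]\ge1/4$ for every $t$. Then the worst-case cost is at least $n(\mu+1)/256$.

*Proof.* Call an oracle call a *visit to $t$* if its point has $y_t>0.8$. Let $X_t$ count these visits over training and all requests. On $\mathcal O$, each call visits at most one leaf.

Fix $t$. Consider the execution with the same randomness but with $\operatorname{link}(t,t^*)$ removed. It is independent of $(i_t,u_{t^*})$. By locality, the two executions agree until a visit to $t$ queries record $i_t$.

The first $\lfloor n/32\rfloor$ visits to $t$ in the modified execution include $i_t$ with probability at most $1/16$. If they do not, and $X_t\le n/32$, the executions agree entirely. The modified execution releases a model with $y_{t^*}>0.7$ at time $t$ with probability at most $\zeta\le1/16$. Therefore
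$$\Pr[\mathcal O,\ X_t>n/32]\ge\tfrac14-\tfrac1{16}-\tfrac1{16}=\tfrac18.$$
Summing $\mathbb E[X_t\mathbf 1_{\mathcal O}]\ge n/256$ over $t$ proves the lemma. ∎

**Proof of Theorem 4.** Use two blocks and $\varphi=0$. Set $\psi_{z_t}=60(2+y_t-y_{t-1})$, and add $60(1-y_\mu)$ to $\psi_z$ for one fixed permanent record $z$. All losses are convex and nonnegative. The sum telescopes:
$$f_{\mathcal D_t}=c_t\Big(120(\mu-t)+60(1-y_t)+\sum_s\operatorname{link}(s,s^*)\Big).$$
The last two terms sum to at least $8-y_{t^*}$ everywhere. On $\mathcal O$, they sum to $7$ at $(u_t,u_{t^*})$. The excess risk is therefore at least $1-y_{t^*}$.

At accuracy $0.01$, Markov's inequality gives $y_{t^*}(\widehat\theta_t)>0.7$ with probability at least $29/30$ on each instance in $\mathcal O$. Thus Lemma 5 applies.

On $\mathcal O$, we also have $f_{\mathcal D_t}\le260(\mu+1)$. Multiply the losses by $100\alpha$ and take
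$$\mu+1=\min\{m+1,\ \lfloor\Delta/(26000\alpha)\rfloor\}.$$
The sequence is admissible with $B=\Delta$, and the claimed bound follows. ∎

**The tree instance.** Use $L+1$ blocks and $\mu=2^L-1$. For $1\le j\le L$, the nodes in block $j$ are the binary strings of length $j$. Strings of length $L$ are the leaves, numbered lexicographically. The empty string is the root, with $y_\emptyset\equiv1$.

Let $\operatorname{first}(v)$ and $\operatorname{last}(v)$ be the first and last leaves below $v$. At time $t$, a nonempty string $v$ is

- *past* if $\operatorname{last}(v)<t$,
- *future* if $\operatorname{first}(v)>t$,
- *current* otherwise.

The current strings form the path to leaf $t$. We also call the root and $t^*$ current.

For $1\le t\le\mu$, let $b_t$ be the unique string of length below $L$ with $\operatorname{first}(b_t1)=t$. With $W=13000$, define
$$\varphi=W\sum_{j=1}^L\Big(0.04-\sum_{|v|=j}(y_v-0.8)_+^2\Big)+\sum_{|v|<L}\operatorname{link}(v,v1),$$
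$$\psi_{z_t}=10\operatorname{link}(b_t,b_t0)+W\sum_{v:\,\operatorname{first}(v)=t}(y_v-0.75)_+.$$
Call $-W(y_v-0.8)_+^2$ the *reward* of $v$, and $W(y_v-0.75)_+$ its *wall*. At time $t$, exactly the future nodes have walls. The link from $v$ to $v0$ is present exactly when $v0$ is not past. The links leaving any node have total weight at most $21$ in $f_{\mathcal D_t}$.

On $\mathcal O$, at most one reward per block is active at any point. Hence $\varphi\ge0$. The sum of the rewards is continuously differentiable, with second derivative at least $-2W$ almost everywhere along each unit-speed segment in $\Theta$. All other terms are convex. Each loss is therefore nonnegative and $\rho_0$-weakly convex, where $\rho_0=2W$.

Only a bounded number of terms per block are nonzero at any point, and $\operatorname{diam}(\Theta)^2=4(L+1)$. Thus, for an absolute constant $C_0$,
$$f_{\mathcal D_t}+\rho_0\operatorname{diam}(\Theta)^2\le C_0L.\tag{A.9}$$

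**Lemma 6 (Location of stationary points).** Assume $\mathcal O$. If $\|\nabla M_{\mathcal D_t}(x)\|<1/20$ and $y_v(x)\le0.7$ for every past $v$, then $y_{t^*}(x)>0.7$.

*Proof.* Write $f=f_{\mathcal D_t}$, and let $p$ be the proximal point of $x$. Then $\|p-x\|<0.01$. Optimality of $p$ implies that every feasible direction $e$ with $\|e\|\le2$ has directional derivative
$$f'(p;e)\ge-\|\nabla M_{\mathcal D_t}(x)\|\,\|e\|>-0.1.\tag{A.10}$$
All values $y_v$ below are taken at $p$. Past nodes have $y_v<0.75$.

*No future node has $y_v>0.75$.* Suppose one does, in block $j$, and move that block in direction $-p_j$. The derivative has the following contributions.

- The wall of $v$ contributes at most $-0.75W$.
- Its reward contributes at most $0.4W$, and its outgoing links do not increase.
- The other nodes in the block have values below $0.72$, so their walls, rewards, and outgoing links vanish nearby.
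- At most one node at depth $j-1$ has outgoing links that do not vanish nearby. They contribute at most $21$.

The total is at most $21-0.35W$, contradicting (A.10).

*Every current node has $y_v\ge0.9$.* Otherwise, let $v$ be the shallowest exception, in block $j$, and let $b$ be its parent. The parent of $t^*$ is $t$. Move block $j$ in the feasible direction $u_v-p_j$, which has norm at most $2$. The value $y_v$ increases at rate $1-y_v>0.1$.

All past and future nodes keep values at most $0.75$ along this segment. Their walls, rewards, and outgoing links remain zero.

The reward and outgoing links of $v$ together have nonpositive derivative. If $y_v<0.85$, those links vanish nearby. If $y_v\ge0.85$, their slope in $y_v$ is at most $21\cdot60=1260$, while the reward has slope at most $-0.1W=-1300$. The node $t^*$ has neither kind of term.

It remains to consider the links leaving $b$. They are locally affine because $y_b\ge0.9$.

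- If $v=t^*$, there is one such link, and its derivative is at most $-0.1$.
- If $v=b1$, then $b0$ is past and its link has been deleted. Again the derivative is at most $-0.1$.
- If $v=b0$, its link contributes at most $-1$. The link to $b1$ contributes $y_{b1}-\langle u_{b1},u_v\rangle\le0.76$.

Each case contradicts (A.10). Hence $y_{t^*}(p)\ge0.9$, and so $y_{t^*}(x)>0.7$. ∎

**Lemma 7 (Certified releases avoid the past).** Suppose $(A,U)$ is $(\varepsilon,\delta)$-certified with worst-case cost at most $n^2$. Let
$$\mathcal P_t=\{x:y_v(x)>0.7\text{ for some past }v\}.$$
Then $\Pr[\mathcal O,\ \widehat\theta_t\in\mathcal P_t]\le\delta+1/16$.

*Proof.* We first check that every term in $\mathcal D_t$ involving a past vector $u_v$ vanishes near each point outside $\mathcal P_t$. This is clear for the reward and outgoing links of $v$. It has no remaining wall. If $v=b0$, its incoming link has been deleted. If $v=b1$, then $\operatorname{last}(b)=\operatorname{last}(v)<t$. In that case $b$ is also past, so the incoming link vanishes nearby.

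Remove all these terms and run $A$ on the resulting losses. This run is independent of the past vectors. Let $Q=\lceil32e^\varepsilon n^2\rceil$. Consider its first $Q$ query points, together with its output if it has halted by then. One of these lies in $\mathcal P_t$ with probability at most $3n(Q+1)\zeta$.

If none does, locality makes the true run of $A(\mathcal D_t)$ agree with it for that long. On $\mathcal O$, the dataset $\mathcal D_t$ is itself an admissible sequence with no deletions, so the true run has expected cost at most $n^2$. Markov's inequality and (A.8) give
$$\Pr[\mathcal O,\ A(\mathcal D_t)\in\mathcal P_t]\le\frac{n^2}Q+3n(Q+1)\zeta\le\frac{e^{-\varepsilon}}{16}.$$
For each fixed instance, $\mathcal P_t$ is a fixed measurable set. Apply Definition 1 to that set and average over the instances in $\mathcal O$. ∎

**Proof of Theorem 5.** First take weak-convexity parameter $\rho_0$, accuracy $\alpha_0=1/80$, and $2^L-1\le m$. If the worst-case cost exceeds $n^2$, it exceeds $n2^L$. Otherwise Lemma 7 applies.

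By accuracy and Markov's inequality, on each instance in $\mathcal O$,
$$\Pr\big[\|\nabla M_{\mathcal D_t}(\widehat\theta_t)\|\ge1/20\big]\le400\alpha_0^2=1/16.$$
Lemmas 6 and 7 then give
$$\Pr[\mathcal O,\ y_{t^*}(\widehat\theta_t)>0.7]\ge\frac{15}{16}-\frac1{16}-\Big(\frac12+\frac1{16}\Big)>\frac14.$$
By Lemma 5, the worst-case cost is at least $n2^L/256$.

For general $\rho$ and $\alpha$, replace $\Theta$ by $s\Theta$ and each loss by $x\mapsto\Gamma f_z(x/s)$, where
$$s=\frac{\alpha\rho_0}{\alpha_0\rho},\qquad\Gamma=\frac{\rho_0\alpha^2}{\alpha_0^2\rho}.$$
This changes the weak-convexity parameter to $\rho$ and multiplies Moreau gradients by $\alpha/\alpha_0$. By (A.9), the sequence is admissible with $B=\Delta$ whenever $L\le c_1\kappa$, where $c_1=\alpha_0^2/(\rho_0C_0)$. Take
$$L=\min\{\lfloor\log_2(m+1)\rfloor,\ \lfloor c_1\kappa\rfloor\}.$$
For $\kappa\ge1/c_1$, we have $L\ge1$ and $2^L\ge\frac12\min\{m+1,2^{c_1\kappa}\}$. The dimension is $(L+1)k=O((\log n+\varepsilon)\log n)$. ∎
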